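# The Minimised Maximum Laplacian Eigenvalue Takes Well-Ordered Reciprocal Values That Cover All Real Algebraic Numbers Modulo One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1/\mu(G)$ be the least possible maximum eigenvalue of the weighted Laplacian of a graph $G$, taken over non-negative edge weights of total sum one. For bipartite graphs $\mu(G)$ is known to be rational. We ask which numbers occur in general. The set $V$ of all values $\mu(G)$ is closed and well-ordered of type $\omega^\omega$, and its set of limit points is $V+1$. Nevertheless every real algebraic number differs by an integer from an element of $V$. The isolated points of $V$ therefore form a system of representatives of the real algebraic numbers modulo one. All of this remains true for graphs of girth at least $g$, for any fixed finite $g$, whereas trees yield exactly the rationals modulo one.

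**Keywords:** weighted Laplacian matrix, graph embedding, algebraic number, well-ordered set, girth

**MSC 2020:** 05C50, 05C62, 11R04, 90C22

## 1 Introduction

Let $G=(N,E)$ be a finite simple graph. Edge weights $w\in\mathbb R^E_+$ give rise to the Laplacian
$$L_w=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T .$$
Fiedler [6] asked how small its largest eigenvalue can be made with a given total weight. For $E\ne\emptyset$ put
$$\lambda^*(G)=\min\Big\{\lambda_{\max}(L_w): w\ge0,\ \sum_{ij\in E}w_{ij}=1\Big\}.\tag{1.1}$$
By rescaling, the reciprocal $\mu(G)=1/\lambda^*(G)$ is the value of a semidefinite program,
$$\mu(G)=\max\Big\{\sum_{ij\in E}w_{ij}: w\ge0,\ I-L_w\succeq0\Big\}.\tag{1.2}$$
Göring, Helmberg and Reiss [8] proved strong duality with an embedding problem in Euclidean space of unrestricted dimension,
$$\mu(G)=\min\Big\{\sum_{i\in N}\|v_i\|^2: \|v_i-v_j\|\ge1\ (ij\in E)\Big\}.\tag{1.3}$$
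Graphs without edges, including the empty graph, have $\mu=0$.

Helmberg, Rocha and Schwerdtfeger [9] solve these problems combinatorially for bipartite graphs. An optimal embedding splits the graph into balanced trees, and a tree with colour classes of sizes $a$ and $b$ contributes $ab/(a+b)$. In particular $\mu(G)$ is rational, as Fiedler had found [6, Coro. 3.10]. Odd cycles show that rationality does not persist, since $\mu(C_k)=k/(2+2\cos(\pi/k))$. This suggests the following question.

> Which numbers are optimal values $\mu(G)$? How much of the arithmetic of the tree case survives if $G$ only looks like a tree locally?

We are not aware of earlier work on the range of $\mu$ beyond the bipartite case, but related questions have been studied. Limit points of adjacency spectral radii fill a half-line by a theorem of Shearer [16]; see [1] for the unweighted Laplacian. Optimising the weights changes this picture completely. The order structure we find is the one that Altman and Arias de Reyna [2] established for the closure of the set of defects in integer complexity.

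On the arithmetic side, the adjacency eigenvalues of graphs, and even those of trees, are exactly the totally real algebraic integers (Estes [5], Salez [15]). Maehara [11] realised every positive algebraic number as a distance in a rigid unit-distance graph in the plane. Nie, Ranestad and Sturmfels [13] studied the algebraic degree of semidefinite programs with generic data. None of these results applies to (1.3), where a graph is the only input and all nodes count equally.

Our construction has to overcome two obstacles. First, the node weights that hold an embedding in a prescribed irrational position are usually irrational, while a graph can only simulate integer weights. We therefore build embeddings that stay optimal for an open cone of weights. Second, the value must come out as the prescribed number itself, so all other irrational contributions have to cancel. Cliques contribute with a fixed sign under real Galois conjugation. The opposite sign is supplied by a pentagon of cliques whose conjugates live in Lorentzian space.

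Section 2 determines the order structure. Section 3 constructs the rigid embeddings, Section 4 carries out the cancellation, and Section 5 removes short cycles. Together they give

**Theorem 1.1.** *For $3\le g\le\infty$ let $V_g$ be the set of values $\mu(G)$ of the graphs of girth at least $g$. Thus $g=3$ admits all graphs and $g=\infty$ only forests.*

1. *$V_g$ is closed in $\mathbb R$ and well-ordered of type $\omega^\omega$. Its set of limit points is $V_g+1$.*
2. *If $g<\infty$, then $V_g+\mathbb Z$ is the set of all real algebraic numbers. In contrast, $V_\infty+\mathbb Z=\mathbb Q$.*

*Hence the isolated points of $V_g$ contain exactly one member of each residue class modulo $1$ of the real algebraic numbers if $g<\infty$, and of the rationals if $g=\infty$. Every positive element of $V_g$ is attained by a connected graph of girth at least $g$.*

## 2 Properties of optimal values

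**Notation:** An embedding is *feasible* if it satisfies the constraints of (1.3). For node weights $m\in\mathbb R^N_+$ let $\mu(G,m)$ be the minimum of $\sum_i m_i\|v_i\|^2$ over the feasible embeddings.

**Proposition 2.1.**

1. *$\mu$ is monotone under taking subgraphs and additive on disjoint unions. Every node $u$ satisfies $\mu(G)\le\mu(G-u)+1$.*
2. *$\mu(K_{1,k})=k/(k+1)$. Every rational number is congruent modulo $1$ to the value of a forest.*
3. *If $m$ has positive integer entries, then $\mu(G,m)=\mu(G')$ for some graph $G'$.*
4. *If $G$ has an edge, then some connected graph has the same girth and the same value.*
5. *$\mu(G)$ is algebraic.*

*Proof.* 1: Monotonicity and additivity are clear from (1.3). For the inequality, place $u$ at a unit vector orthogonal to an optimal embedding of $G-u$.

2: If the centre has norm $r\le1$, then every leaf has norm at least $1-r$, and equality is feasible. The minimum of $r^2+k(1-r)^2$ is $k/(k+1)$. For $q\ge2$, the union of $p$ copies of $K_{1,q-1}$ has value $p-p/q$.

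3: Replace each node $i$ by $m_i$ pairwise non-adjacent copies with the same neighbours. An embedding of $G$ lifts to this graph $G'$. Conversely, from a feasible embedding of $G'$ select for each $i$ a copy of least norm.

4: Delete the isolated nodes. In an optimal embedding each remaining component has a node of norm at least $1/2$. Given two components, rotate one so that two such nodes point in opposite directions, and join these nodes by an edge. The embedding stays feasible, so the value is unchanged, and no cycle is created. Repeat until the graph is connected.

5: The number $\mu(G)$ is defined by a first-order formula over $\mathbb Q$. By the Tarski–Seidenberg theorem it is algebraic. □

**Lemma 2.2.** *Let $(G_t)$ be a sequence of graphs with $\mu(G_t)$ bounded. Along a subsequence, $\mu(G_t)$ is non-decreasing and converges to $\mu(H)+k$, where $H$ is a common subgraph of its members and $k\ge0$ is an integer. If $k=0$, then $\mu(G_t)$ is constant along the subsequence.*

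*Proof.* We may assume that there are no isolated nodes. Each edge of a matching contributes at least $1/2$ to $\mu$, so the graphs have vertex covers of bounded size. Pass to a subsequence in which these covers induce the same labelled graph on a set $C$.

For $S\subseteq C$ consider the class of nodes outside $C$ with neighbourhood $S$. After passing to a further subsequence, indexed by $t=0,1,\dots$, each class has constant or strictly increasing size. Then $G_t$ is a subgraph of $G_{t+1}$.

Let $U$ be the union of the sets $S$ whose classes grow, and put $k=|U|$. Let $H$ arise from $G_t$ by deleting $U$ and the growing classes. It does not depend on $t$. If $k=0$, then $G_t=H$.

Let $k\ge1$. The graph $G_t-U$ consists of $H$ and isolated nodes, so $\mu(G_t)\le\mu(H)+k$. On the other hand, $G_t$ contains the disjoint union of $H$ and $k$ stars with centres in $U$ and $\lfloor t/k\rfloor$ leaves each. By Prop. 2.1, $\mu(G_t)\to\mu(H)+k$. □

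**Proposition 2.3.** *Let $\mathcal G$ be a class of graphs that contains all stars and is closed under subgraphs and disjoint unions. Then $V=\{\mu(G):G\in\mathcal G\}$ is closed and well-ordered of type $\omega^\omega$, and its set of limit points is $V+1$. Its isolated points are the least elements of the residue classes modulo $1$ within $V$.*

*Proof.* Adding two disjoint edges to a graph shows $V+1\subseteq V$. Adding larger and larger stars shows that each element of $V+1$ is a limit point. By Lemma 2.2 every limit point lies in $V+k\subseteq V+1$ for some $k\ge1$, and $V$ contains no strictly decreasing infinite sequence. So $V$ is closed and well-ordered, and its isolated points are those of $V\setminus(V+1)$.

For $k\ge1$ the $k$-th derived set is $V+k$, with minimum $k$. In a closed well-ordered set of reals, the least point of the $k$-th derived set has $\omega^k$ predecessors. Hence $V\cap[0,k)$ has type $\omega^k$ for every $k\ge1$, and $V$ has type $\omega^\omega$. □

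This proves part 1 of Theorem 1.1. The case $g=\infty$ of part 2 follows from Prop. 2.1 and the rationality of $\mu$ on bipartite graphs [6, 9].

## 3 Rigid frames

**Notation:** In this section and the next, $\mathbb K\subset\mathbb R$ is a fixed number field. The *depth* of an embedded node $i$ is
$$y_i=\tfrac12-\|v_i\|^2 .$$
If a clique is embedded with all edges of length one, then
$$\langle v_j,v_j\rangle=\tfrac12-y_j,\qquad \langle v_j,v_k\rangle=-\tfrac12(y_j+y_k)\quad(j\ne k).\tag{3.1}$$
Its depths thus determine it up to an orthogonal map.

A *conjugation* is a field homomorphism $\mathbb K\to\mathbb C$. An element of $\mathbb K$ is *totally positive* if it is positive under all real conjugations. We use Siegel's theorem [17]: every totally positive element of $\mathbb K$ is a sum of four squares in $\mathbb K$.

Our building blocks are embeddings that carry a positive semidefinite stress, in the spirit of Connelly [3] and of the optimality conditions in [8].

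**Definition 3.1.** *A* cell *consists of a graph $H$, an embedding $v$ with all edges of length one and all depths in $\mathbb K$, and a real symmetric matrix $\Omega\succeq0$ indexed by the nodes. We require that $\Omega$ has non-negative entries, that $\Omega_{jk}=0$ for distinct non-adjacent $j,k$, and that $\sum_k\Omega_{jk}v_k=0$ for all $j$. The* load *of the cell is the vector $a$ of row sums of $\Omega$.*

**Lemma 3.2.**

1. *The embedding of a cell is optimal for $\mu(H,a)$.*
2. *Every $x\in\mathbb K^k$ with positive entries of sum $1$ is the load of a cell on $K_k$ with depths $y_j=x_j-\|x\|^2/2$. We call it a* complete cell.
3. *Let $y_1,\dots,y_k,\eta\in\mathbb K$ satisfy*
$$y_j+\eta>0,\qquad\sum_j(y_j+\eta)=1,\qquad\sum_j(y_j^2-\eta^2)=0.\tag{3.2}$$
*Then there is a complete cell with depths $y_j$ and load $(y_j+\eta)_j$.*
4. *Given a cell and an integer $n\ge1$, there is a cell in which each node $j$ is replaced by $n$ nodes of depth $y_j/n$ and load $a_j/n$. We call it the $n$-fold* dilution.

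*Proof.* 1: Any feasible embedding $u$ satisfies
$$\sum_ja_j\|u_j\|^2=\sum_{j,k}\Omega_{jk}\langle u_j,u_k\rangle+\frac12\sum_{j,k}\Omega_{jk}\|u_j-u_k\|^2\ \ge\ \frac12\sum_{j\ne k}\Omega_{jk},$$
with equality for $u=v$.

2: Take $v_j=(e_j-x)/\sqrt2$ and $\Omega=xx^T$.

3: For $x_j=y_j+\eta$ we have $\|x\|^2-2\eta=\sum_jx_j(x_j-2\eta)=0$. Now apply 2.

4: Replace each node by a clique of size $n$, and each edge by a complete join. Embed the copies of $j$ at $v_j/\sqrt n+p_{j1},\dots,v_j/\sqrt n+p_{jn}$. Here the $p_{jl}$ are the vertices of a regular simplex with unit edges, centred at $0$. The simplices lie in subspaces orthogonal to each other and to all $v_k$. Since $\|p_{jl}\|^2=(n-1)/(2n)$, all edges have length one and the depths are $y_j/n$. As stress take $\Omega\otimes J/n^2$, where $J$ is the all-ones matrix of order $n$. □

**Definition 3.3.** *A* frame *is a graph $F=(N,E)$ with a feasible embedding whose depths lie in $\mathbb K$, together with a finite list of cells that are embedded subgraphs of $F$. Its* rows *are the following vectors in $\mathbb R^N$:*

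- *the loads of its cells, extended by zeros;*
- *the unit vectors $e_i$ for all nodes $i$ of depth $1/4$.*

*The frame is* rigid *if its rows span $\mathbb R^N$. A number is* rigid *if it is the depth of a node in some rigid frame.*

The second kind of row is justified by the next lemma.

**Lemma 3.4.** *Let $m\in\mathbb Z_{>0}^N$ be a non-negative combination of the rows of a frame. Then $\sum_im_i(1-2y_i)=\mu(G)$ for some graph $G$.*

*Proof.* Take two disjoint copies of $F$, embedded by $v$ and by $-v$. For each node $i$ of depth $1/4$, join its two copies $i^+$ and $i^-$. As $\|v_i\|=1/2$, the embedding is feasible.

Use a row as the vector of node weights on both copies. Then this embedding is optimal. For the load of a cell this is Lemma 3.2.1. For $e_i$ it holds because $\|u_{i^+}\|^2+\|u_{i^-}\|^2\ge1/2$ in every feasible embedding $u$. The embedding is therefore optimal for every non-negative combination of rows, in particular for $m$. Its value is $2\sum_im_i(\frac12-y_i)$, and Prop. 2.1.3 finishes the proof. □

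Two frames can be *glued* along cliques with unit edges and matching depths. By (3.1) an orthogonal map makes the two embeddings agree on the cliques, and we identify corresponding nodes. The rows of both frames become rows of the new one.

**Lemma 3.5.** *Let $P$ be a set of nodes of a frame $F$, all of rigid depth. Suppose that $\delta=0$ is the only vector that is orthogonal to all rows and vanishes on $P$. Then $F$ is part of a rigid frame. In particular all its depths are rigid.*

*Proof.* To each node of $P$ glue a separate rigid frame, along a node of the same depth. A vector orthogonal to all rows of the result vanishes on the attached frames. It then vanishes on $P$, and hence on $F$. □

**Lemma 3.6.** *The numbers $0$ and $1/q$, for integers $q\ge3$, are rigid.*

*Proof.* For $q\ge3$, condition (3.2) holds for one node of depth $1/q$ and $(q-1)^2-1$ nodes of depth $0$, with $\eta=1/(q(q-1))$.

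Embed $K_9$ at the points $e_j/\sqrt2$, which have depth $0$. To each set $S$ of eight of its nodes glue the above cell for $q=4$. Let $\delta$ be orthogonal to all rows. It vanishes on the nine new nodes, since these have depth $1/4$. Hence $\sum_{j\in S}\delta_j=0$ for all nine sets $S$, and so $\delta=0$. Thus $0$ is rigid.

Now apply Lemma 3.5 to the cell for general $q$, with $P$ the set of nodes of depth $0$. □

To reach irrational depths, we first complete a given clique to a cell using only nodes of known rigid depth.

**Lemma 3.7.** *Let $\xi_1,\dots,\xi_k\in\mathbb K$ be such that $A=\sum_j\xi_j$ and $B=\sum_j\xi_j^2$ are even integers. Let $h\ge2$ be an integer with $h>|\xi_j|$ for all $j$. For every sufficiently large multiple $n$ of $(h-1)h(h+1)$ there is a complete cell with $k$ nodes of depths $\xi_j/n$ and loads $(\xi_j+h)/n$, whose other nodes all have rigid depth.*

*Proof.* Add $p$ nodes of depth $(h+1)/n$, $q$ nodes of depth $(h-1)/n$ and $f$ nodes of depth $h/n$. These depths are rigid by Lemma 3.6. For $\eta=h/n$, condition (3.2) becomes
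$$p(2h+1)-q(2h-1)=kh^2-B,\qquad T+2hf=n,$$
where $T=A+kh+p(2h+1)+q(2h-1)$.

The first equation has a solution in non-negative integers, since $2h+1$ and $2h-1$ are coprime. For any solution, $T\equiv A+kh+kh^2-B\equiv0\pmod 2$. Replacing $(p,q)$ by $(p+2h-1,\,q+2h+1)$ preserves the first equation and changes $T$ by $-2$ modulo $2h$. As $n$ is even, fewer than $h$ replacements achieve $T\equiv n\pmod{2h}$. For large $n$ the integer $f=(n-T)/(2h)$ is non-negative. □

**Proposition 3.8.** *For every finite set $X\subset\mathbb K$ there is an integer $n\ge1$ such that $\xi/n$ is rigid for all $\xi\in X$.*

*Proof.* Let $\beta_1,\dots,\beta_d$ be a basis of $\mathbb K$ over $\mathbb Q$. We may assume that $X$ contains the grid of all $\sum_lc_l\beta_l$ with $c_l\in\{0,1,2,3\}$.

For a large integer $R$, the number $R-\sum_{\xi\in X}\xi^2$ is totally positive. Write it as $\zeta_1^2+\dots+\zeta_4^2$ with $\zeta_l\in\mathbb K$. The list of all $\pm\xi$ for $\xi\in X$ and all $\pm\zeta_l$ has sum $0$, and its squares have sum $2R$. Let $\Xi$ be the set of its entries. The rational vector space
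$$\mathcal C=\Big\{c\in\mathbb Q^\Xi:\ \sum_\xi c_\xi\,\xi\in\mathbb Q,\ \sum_\xi c_\xi\,\xi^2\in\mathbb Q\Big\}$$
then contains a vector with positive entries. It is therefore spanned by vectors $c^1,\dots,c^r$ with positive integer entries, for which both sums are even integers. Choose an integer $M$ larger than all their entries, and an integer $h\ge2$ larger than all $|\xi|$, $\xi\in\Xi$.

*The frame.* Let $n$ be a large multiple of $(h-1)h(h+1)(h+2)$. Take a clique $Q$ with $M$ nodes of type $\xi$ for every $\xi\in\Xi$, and write $\xi_j$ for the type of node $j$. With $y_j=\xi_j/n$ the matrix (3.1) is close to $I/2$, hence positive definite. So $Q$ has an embedding with unit edges and these depths.

Call $S\subseteq Q$ *admissible* if its vector of type multiplicities is one of $c^1,\dots,c^r$. Along each admissible $S$ glue two cells from Lemma 3.7, one for $h$ and one for $h+1$. Let $P$ be the set of nodes outside $Q$. By Lemma 3.5 it suffices to show that a vector $\delta$ which is orthogonal to all rows and vanishes on $P$ is zero.

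*The equations.* The two cells at an admissible set $S$ give
$$\sum_{j\in S}(\xi_j+h)\delta_j=0=\sum_{j\in S}(\xi_j+h+1)\delta_j .$$
Hence $\sum_{j\in S}\delta_j=0$ and $\sum_{j\in S}\xi_j\delta_j=0$.

Any two nodes of the same type can be exchanged between an admissible set and its complement, because $0<c^1_\xi<M$. So $\delta_j=\delta(\xi_j)$ depends only on the type. Both $(\delta(\xi))_\xi$ and $(\xi\delta(\xi))_\xi$ annihilate $\mathcal C$, which is the kernel of a $\mathbb Q$-linear map $\mathbb Q^\Xi\to(\mathbb K/\mathbb Q)^2$. Consequently there are $\mathbb Q$-linear maps $\varphi,\psi,\varphi',\psi':\mathbb K\to\mathbb R$, vanishing on $\mathbb Q$, with
$$\delta(\xi)=\varphi(\xi)+\psi(\xi^2),\qquad\xi\delta(\xi)=\varphi'(\xi)+\psi'(\xi^2)\qquad(\xi\in\Xi).$$

*The solution.* The expression $\xi\varphi(\xi)+\xi\psi(\xi^2)-\varphi'(\xi)-\psi'(\xi^2)$ is a real polynomial of degree at most three in the coordinates of $\xi$. It vanishes on the grid, so it is the zero polynomial. Its cubic and quadratic parts give
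$$\psi(\xi^2)=0,\qquad\xi\varphi(\xi)=\psi'(\xi^2)\qquad(\xi\in\mathbb K).$$
Replacing $\xi$ by $\xi+1$ in the second identity yields $\varphi=2\psi'$. Thus $\varphi(\xi^2)=2\xi\varphi(\xi)$, and by polarisation $\varphi$ is a derivation. If $f$ is the minimal polynomial of $\xi$, then $0=\varphi(f(\xi))=f'(\xi)\varphi(\xi)$ with $f'(\xi)\ne0$. Hence $\varphi=0$ and $\delta=0$. □

## 4 General graphs

**Notation:** Let $\Sigma$ consist of the real conjugations other than the inclusion, and one conjugation from each pair of non-real ones. Let $W$ be the real vector space with one coordinate for each $\sigma\in\Sigma$, real or complex according to $\sigma$.

By Minkowski's classical result, the map $\xi\mapsto(\xi,(\sigma\xi)_{\sigma\in\Sigma})$ sends a $\mathbb Q$-basis of $\mathbb K$ to an $\mathbb R$-basis of $\mathbb R\times W$. In particular its image is dense. Put
$$\Delta(\xi)=(\sigma\xi-\xi)_{\sigma\in\Sigma}\in W .$$
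Then $\Delta$ is $\mathbb Q$-linear with kernel $\mathbb Q$, and it sends a $\mathbb Q$-basis of $\mathbb K/\mathbb Q$ to an $\mathbb R$-basis of $W$.

The *drift* of a cell is $\sum_ja_j\Delta(y_j)\in W$. We shall make the irrational parts of the objective cancel by making the drifts cancel. By Lemma 3.2.2, the $\sigma$-coordinate of the drift of a complete cell with load $x$ is
$$\sum_jx_j(\sigma y_j-y_j)=-\frac12\sum_j(\sigma x_j-x_j)^2.\tag{4.1}$$
For real $\sigma$ this is never positive, so we need a cell of another kind. It is built on an orthogonal representation of the five-cycle, as in Lovász's umbrella [10].

**Proposition 4.1.** *There is a cell with non-zero load such that $\sigma y_j>1/2$ for all its nodes $j$ and all real $\sigma\in\Sigma$.*

*Proof.* For parameters $\kappa$ and $D\ne1/2$ consider the bilinear form
$$\langle x,x'\rangle=\kappa\,(x_1x_1'+x_2x_2'+Dx_3x_3')$$
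and the five points
$$A_1=(1,0,0),\quad A_2=(0,1,0),\quad A_3=(\tfrac12,0,\tfrac12),\quad A_4=\frac{(D,D,-1)}{2D-1},\quad A_5=(0,\tfrac12,\tfrac12).$$
They lie in the plane $\Pi=\{x_1+x_2+x_3=1\}$. With indices modulo $5$ we have $\langle A_i,A_{i+1}\rangle=0$. The numbers $q_i=\langle A_i,A_i\rangle$ are
$$(q_1,\dots,q_5)=\kappa\Big(1,\ 1,\ \frac{1+D}4,\ \frac{D(2D+1)}{(2D-1)^2},\ \frac{1+D}4\Big).$$

*Step 1: a stress on the pentagon.* For $o\in\Pi$ let $c_i\in\mathbb R^2$ consist of the first two coordinates of $A_i-o$, and put $d_{il}=\det(c_i,c_l)$. Whenever all $d_{i,i+1}$ are non-zero, define a symmetric $5\times5$ matrix $\Theta$ by
$$\Theta_{i,i+1}=\frac1{d_{i,i+1}},\qquad\Theta_{ii}=-\frac{d_{i-1,i+1}}{d_{i-1,i}\,d_{i,i+1}},\qquad\Theta_{i,i+2}=0 .$$
The identity $d_{i-1,i}\,c_{i+1}+d_{i,i+1}\,c_{i-1}=d_{i-1,i+1}\,c_i$ shows that
$$\sum_l\Theta_{il}(A_l-o)=0\qquad(i=1,\dots,5).\tag{4.2}$$
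Since the $c_i$ span $\mathbb R^2$, the rank of $\Theta$ is at most three. For $D=1$ and $o=(\frac25,\frac25,\frac15)$ one finds
$$\Theta=\begin{pmatrix}10&5&0&0&10\\5&10&10&0&0\\0&10&20&10/3&0\\0&0&10/3&5/3&10/3\\10&0&0&10/3&20\end{pmatrix}.$$
The first three leading principal minors are $10$, $75$ and $500$. By continuity there are an open interval $\mathcal I\subset(\frac12,\infty)$ around $1$ and a non-empty open set $\mathcal O\subset\Pi$ with the following property. For $D\in\mathcal I$ and $o\in\mathcal O$, the entries $\Theta_{ii}$ and $\Theta_{i,i+1}$ are positive and the leading $3\times3$ submatrix is positive definite. The rank bound then gives $\Theta\succeq0$.

*Step 2: the parameters.* Let $(t_1,\dots,t_5)=(24,24,48,8,48)$. For $D=1$ and $\kappa=1/24$ we have $q_i=1/t_i$. For slightly larger $\kappa$, therefore,
$$0<q_i-\frac1{t_i}<\frac2{t_i^2}\qquad(i=1,\dots,5).\tag{4.3}$$
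For $D=-3/4$ and $\kappa=20$ we have $q_i>1$ for all $i$, and $\kappa(2+4D)<0$.

These are open conditions. By density we can choose $D,\kappa\in\mathbb K$ such that $D\in\mathcal I$, (4.3) holds, and
$$\sigma q_i>1,\qquad\sigma\big(\kappa(2+4D)\big)<0\qquad\text{for all }i\text{ and all real }\sigma\in\Sigma.\tag{4.4}$$
In particular $\kappa,D>0$, so the form makes $\mathbb R^3$ a Euclidean space.

Each number $(q_i-1/t_i)/2$ is totally positive, hence of the form $\zeta_1^2+\dots+\zeta_4^2$ in $\mathbb K$. By (4.3), $|\zeta_l|<1/t_i$. Let $Q_i$ be a set of $t_i$ nodes. Let $z^{(i)}=(z_j)_{j\in Q_i}$ have the eight entries $1/t_i\pm\zeta_l$, and all other entries equal to $1/t_i$. These entries are positive, lie in $\mathbb K$, have sum $1$, and satisfy $\sum_{j\in Q_i}z_j^2=q_i$.

*Step 3: the cell.* Make each $Q_i$ a clique and join it completely to $Q_{i+1}$. Let $Z_i$ be the orthogonal complement of $z^{(i)}$ in $\mathbb R^{Q_i}$. We work in the orthogonal sum $\mathbb R^3\oplus Z_1\oplus\dots\oplus Z_5$.

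The linear map on $\mathbb R^{Q_i}$ that fixes $Z_i$ and sends $z^{(i)}$ to $A_i$ is an isometry. Let $u_j$ be the image of $e_j$ for $j\in Q_i$. Then $\sum_{j\in Q_i}z_ju_j=A_i$, and the component of $u_j$ in $\mathbb R^3$ is $(z_j/q_i)A_i$. The $u_j$ are unit vectors, and those of adjacent nodes are orthogonal.

For $o\in\mathcal O\cap\mathbb K^3$ put $v_j=(u_j-o)/\sqrt2$. All edges have length one, and
$$y_j=\frac{z_j}{q_i}\langle A_i,o\rangle-\frac12\langle o,o\rangle\in\mathbb K\qquad(j\in Q_i).\tag{4.5}$$
By Step 1 and (4.2), the matrix with entries $\Omega_{jk}=\Theta_{il}z_jz_k$ for $j\in Q_i$, $k\in Q_l$ turns this embedding into a cell. Its load is positive.

*Step 4: the point $o$.* Let $\sigma\in\Sigma$ be real. By (4.5), $\sigma y_j$ is a quadratic function of the point $\sigma o\in\Pi$, with coefficients that were fixed in Step 2. Along the line $(1,0,0)+T(-1,-1,2)$ the coefficient of $T^2$ is $-\frac12\sigma(\kappa(2+4D))$. This is positive by (4.4). So on some non-empty open set $\mathcal O_\sigma\subset\Pi$ all these functions exceed $1/2$. By density there is $o\in\mathcal O\cap\mathbb K^3$ with $\sigma o\in\mathcal O_\sigma$ for all real $\sigma\in\Sigma$. □

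**Corollary 4.2.** *There are finitely many cells such that every vector of $W$ is a non-negative combination of their drifts.*

*Proof.* It suffices to show that the convex cone generated by all drifts is $W$. Indeed, the vectors of a basis and their negatives then require only finitely many cells. So let $\ell$ be a linear functional on $W$ that is non-negative on all drifts. We show $\ell=0$.

By (4.1), the complete cell with load $(x,1-x)$ has drift $(-(\sigma x-x)^2)_\sigma$. By density, the closure of the set of these drifts contains every vector of $W$ whose real coordinates are non-positive. Hence $\ell$ ignores the complex coordinates, and $\ell(w)=-\sum_{\sigma\text{ real}}\ell_\sigma w_\sigma$ with all $\ell_\sigma\ge0$.

Depths are at most $1/2$. So all real coordinates of the drift of the cell in Prop. 4.1 are positive. This forces $\ell_\sigma=0$ for every $\sigma$. □

**Proposition 4.3.** *For every real algebraic number $\alpha$ there is a graph $G$ with $\mu(G)-\alpha\in\mathbb Z$.*

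*Proof.* Let $\mathbb K=\mathbb Q(\alpha)$. Take the cells of Corollary 4.2, and let $X$ consist of their depths and of $\alpha/2$. Choose $n$ by Prop. 3.8 and dilute each of the cells $n$-fold. This divides their drifts by $n$, and all their depths become rigid.

Form the disjoint union of the diluted cells and one further node $i_0$ of the rigid depth $\alpha/(2n)$. Apply Lemma 3.5 with $P$ the set of all nodes. We obtain a rigid frame $F=(N,E)$ that contains this union.

Let $\mathcal K\subseteq\mathbb R^N_+$ be the cone generated by the rows of $F$. Define
$$\pi:\mathbb R^N\to W,\qquad\pi(m)=\sum_im_i\Delta(y_i).$$
Let $m^0$ be the sum of all rows. The vector $-\pi(m^0)$ is a non-negative combination of the drifts of the diluted cells. Adding the same combination of their loads to $m^0$ gives a vector in $\ker\pi$. This vector is a combination of all rows with strictly positive coefficients. Since the rows span $\mathbb R^N$, it lies in the interior of $\mathcal K$.

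All $\Delta(y_i)$ are rational combinations of one basis of $W$, so $\ker\pi$ is a rational subspace. Hence the interior of $\mathcal K$ contains a rational vector $m^1\in\ker\pi$. Then $\Delta(\sum_im^1_iy_i)=0$, that is, $\sum_im_i^1y_i\in\mathbb Q$.

For a large integer $t$ that clears the denominators of $m^1$, the vector $m=tm^1-ne_{i_0}$ is integral and still lies in the interior of $\mathcal K$. In particular its entries are positive. Lemma 3.4 provides a graph with value
$$\sum_im_i(1-2y_i)\ \equiv\ 2n\,y_{i_0}\ =\ \alpha\pmod{\mathbb Q}.$$
Adding a suitable forest from Prop. 2.1.2 makes the rational difference an integer. □

## 5 Graphs of large girth

The graphs of Section 4 contain large cliques. We now remove all short cycles at the cost of multiplying $\mu$ by an integer. The method follows the idea of the sparse incomparability lemma of Nešetřil and Rödl [12].

Let $H(r,k)$ be the random $2k$-regular multigraph on $\{1,\dots,r\}$ with adjacency matrix $\sum_{l=1}^k(P_l+P_l^T)$, where the $P_l$ are independent uniform permutation matrices. We use two facts for fixed $k\ge2$ and $r\to\infty$.

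- With probability tending to one, the adjacency matrix has norm at most $2\sqrt{2k-1}+1$ on $\mathbf 1^\perp$ (Friedman [7]).
- For fixed $g$, the numbers of cycles of lengths $1,\dots,g-1$ converge jointly to independent Poisson variables (see [4]). So the probability of girth at least $g$ has a positive limit.

**Proposition 5.1.** *Let $G=(N,E)$ be a graph and $3\le g<\infty$. For all sufficiently large integers $r$ there is a graph $G_r$ of girth at least $g$ with $\mu(G_r)=r\mu(G)$.*

*Proof.* We may assume $E\ne\emptyset$. Let $w$ be optimal in (1.2) and put $d_i=\sum_{j:ij\in E}w_{ij}$. The diagonal entries $1-d_i$ of $I-L_w\succeq0$ are positive. Indeed, if $d_i=1$, then the whole $i$-th row of this matrix would vanish, giving $d_i=0$. Let $\gamma=\min_i(1-d_i)>0$, and choose $k\ge2$ with $2\sqrt{2k-1}+1\le2k\gamma$.

For the edges $ij\in E$ take independent copies $H_{ij}$ of $H(r,k)$, with adjacency matrices $T_{ij}$. Their union $H$ is distributed as $H(r,k|E|)$. For every large $r$ there is thus an outcome in which $H$ has girth at least $g$ and each $T_{ij}$ has norm at most $2k\gamma$ on $\mathbf 1^\perp$.

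Let $G_r$ have node set $N\times\{1,\dots,r\}$. Join $(i,a)$ to $(j,b)$ if $ij\in E$ and $ab$ is an edge of $H_{ij}$. The projection to $H$ maps distinct edges at a node to distinct edges. A cycle of $G_r$ therefore projects to a closed non-backtracking walk in $H$, so $G_r$ has girth at least $g$.

Lifting an optimal embedding of $G$ shows $\mu(G_r)\le r\mu(G)$. For the converse, give each of the $2kr$ edges over $ij$ the weight $w_{ij}/(2k)$. The total weight is $r\mu(G)$. The corresponding Laplacian $L'$ satisfies
$$I-L'=\operatorname{Diag}(1-d_i)\otimes I+\sum_{ij\in E}w_{ij}(e_ie_j^T+e_je_i^T)\otimes\frac{T_{ij}}{2k}.$$
On $\mathbb R^N\otimes\mathbf 1$ this matrix acts as $I-L_w\succeq0$. The orthogonal complement is invariant and consists of the tuples $(f_i)_{i\in N}$ with $f_i\perp\mathbf 1$. There the quadratic form is at least
$$\gamma\sum_i\|f_i\|^2-2\gamma\sum_{ij\in E}w_{ij}\|f_i\|\,\|f_j\|\ \ge\ \gamma\sum_i(1-d_i)\|f_i\|^2\ \ge\ 0 .$$
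So the weights are feasible in (1.2), and $\mu(G_r)\ge r\mu(G)$. □

*Proof of Theorem 1.1.* By Propositions 2.1 and 2.3 and the remark after the latter, it remains to realise a given real algebraic $\alpha$ modulo $1$ with girth at least $g<\infty$. Prop. 4.3 gives graphs $G^+$ and $G^-$ with $\mu(G^\pm)\equiv\pm\alpha\pmod1$. For large $r$, the disjoint union of $G^+_{r+1}$ and $G^-_r$ has girth at least $g$. Its value is congruent to $(r+1)\alpha-r\alpha=\alpha$. □

## 6 Conclusion

Theorem 1.1 attaches to each real algebraic $\alpha$ a threshold integer: $\alpha+k$ is an optimal value exactly when the integer $k$ reaches that threshold. The thresholds are unbounded for $\alpha\in[0,1)$. Otherwise finitely many translates of a well-ordered set would cover $\mathbb Q\cap[0,1)$. For irrational $\alpha$ the threshold also tends to infinity with the required girth, because a graph containing a cycle of length at least $g$ has $\mu\ge(g-1)/4$.

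For the eigenvalue itself, take $\alpha$ to be a primitive element of a given field. This yields

**Corollary 6.1.** *For every number field $\mathbb K\subset\mathbb R$ and every finite $g$ there is a connected graph $G$ of girth at least $g$ with $\mathbb Q(\lambda^*(G))=\mathbb K$.*

Applied to the real root of $x^5-x-1$, the corollary gives optimal eigenvalues that cannot be written in radicals. So no procedure based on arithmetic operations, comparisons and extraction of radicals can extend the exact algorithm of [9] from trees to all graphs of girth at least $g$, however large $g$ is.

Our graphs are very large, and we have not estimated their size. The construction also gives no bound on their chromatic number. Since 2-colourable graphs produce only rational values, it would be interesting to know which algebraic numbers arise modulo one from 3-colourable graphs, or from perfect graphs.
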